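# Sharp Gaussian Approximation for the Kernel-based Maximum-of-difference Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-of-difference (MOD) test of Pu, Zhu, Yan and Lan (2026) is calibrated by a Gaussian limit theorem stated for every dimension. We show that this theorem is false as stated, and replace it by a finite-sample theorem with an optimal rate. The MOD statistic behaves like the squared maximum of a Gaussian process evaluated at an independent copy of the data. For bounded standardized kernels the error is of order $(\log n)^{3/2}/\sqrt{\min(n_1,n_2)}$, with no condition on dimension or covariance rank. The proof rests on a new decoupling inequality for maxima, and also covers alternatives, unbounded kernels, fused kernels and several samples. For normal data in dimension $p$ and a Gaussian kernel, the original calibration is asymptotically exact if and only if $p/(\log n)^{3/2}\to\infty$. For a normal mixture its size tends to one. We also lower the consistency threshold from $(4+\epsilon)\log n$ to $(2+\epsilon)\log n$, and prove that the constant 2 is sharp.

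## 1. Introduction

Given independent samples of sizes $n_1$ and $n_2$ from distributions $P_1$ and $P_2$, the two-sample problem is to test

$$H_0:P_1=P_2\quad\text{against}\quad H_1:P_1\ne P_2 .$$

Tests based on the maximum mean discrepancy (Gretton et al., 2012) add up evidence over the $n=n_1+n_2$ pooled observations $Z_1,\dots,Z_n$. The MOD test of Pu et al. (2026) keeps only the strongest piece. For each $i$ it forms a studentized contrast $T_i$ between the average kernel similarity of $Z_i$ to its own sample and to the other sample. It rejects when $T=\max_iT_i^2$ is large.

The main result of Pu et al. (their Theorem 3.2) asserts that, under $H_0$ and in any dimension,

$$P(T<x)-P\big(\max_iU_i^2<x\big)\to0,\qquad U\sim N(0,\Sigma),\tag{1}$$

where $\Sigma$ is the correlation matrix of the numerators of the $T_i$. Their test MODboot takes its critical value from (1), which requires the convergence to be uniform in $x$. However, (1) can fail even for fixed $x$.

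**Toy Example.** Let $n_1=n_2$, let $P_1=P_2$ be uniform on $\{-1,1\}$, and let $h$ be a Gaussian kernel. On this support $h(x,y)=a+bxy$ with $b>0$. Thus $T_i^2$ is the squared standardized difference of the two sample means, computed without $Z_i$. These $n$ numbers agree up to $o_p(1)$, so $T$ converges in law to $\chi_1^2$. On the other hand, $\Sigma$ is positive definite with off-diagonal entries $O(1/n)$, and $\max_iU_i^2/\log n\to2$ in probability (Lemma A.6 with $\rho=0$).

**Why Does the Approximation Fail?** Each observation plays two roles. It is a summand in every other contrast, and it is the location at which its own contrast is evaluated. Only the first role produces Gaussian fluctuations, so $(T_i)$ is close to a mixture of Gaussian vectors with a random correlation matrix. In the example the random correlations are $\pm1$, and $\Sigma$ records only their mean. In Appendix A.3 of Pu et al., this effect is lost in the bound for $\Omega_{1,u}$: for $l\in\{i,k\}$, the sum over $j$ contributes a factor $n$ that is not counted.

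**Our Approach.** We prove that the two roles can be separated at a cost no larger than that of the best central limit theorem. This gives three results.

- **The correct law, at the optimal rate.** Theorem 3.1 approximates the null law of $T$ without assuming comparable sample sizes, a nonsingular covariance or a bounded kernel. Theorem 3.2 gives a matching lower bound.
- **The limits of the original calibration.** Theorem 3.3 computes the limiting size of MODboot for normal data in every dimension regime. It also gives a null distribution under which MODboot rejects with probability tending to one.
- **A sharp consistency threshold.** Theorem 3.4 halves the constant in the consistency theorem of Pu et al. and shows that it cannot be lowered further.

**Paper Outline.** Section 2 discusses earlier work and Section 3 states the main results. Sections 4 and 5 treat fused kernels and several samples. Section 6 concludes, and the Appendix contains the proofs.

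## 2. Related Works

**MOD Tests.** The closest works are Pu et al. (2026) and Lan et al. (2026). The latter studies $K$ samples with the kernel that indicates whether two points are within a given distance. Both state (1) without a rate, and both use the threshold $(4+\epsilon)\log n$. The toy example also applies to Theorem 1 of Lan et al., since $1\{|x-y|\le1\}=(1+xy)/2$ on $\{-1,1\}$.

**Gaussian Approximation.** Central limit theorems for maxima of sums of independent vectors were developed by Chernozhukov et al. (2013; 2017; 2022). Aronow & Lopatto (2026) obtained the optimal rate for nonsingular covariances. For arbitrary covariances, Lopes & Masini (2026) obtained a nearly optimal rate, and Chernozhukov et al. (2026) obtained the optimal one with matching lower bounds. We use the last upper bound as a tool. It does not apply to $T$ directly, because the coordinates of $T$ are selected by the summands themselves. Transitions for maxima of low-rank Gaussian vectors, related to Theorem 3.3, appear in Zhang (2017).

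**Decoupling.** Classical decoupling inequalities (de la Peña & Montgomery-Smith, 1995) compare tails up to constant factors, which does not identify a limit law. Our Lemma A.5 has an additive error. Its proof borrows randomized Lindeberg replacement from Deng & Zhang (2020), and the idea of bounding an error recursively from arguments such as that of Bolthausen (1984).

**Local Two-sample Tests.** Chwialkowski et al. (2015) compare kernel embeddings at finitely many test locations. Rohde (2011) and Landa et al. (2020) scan over neighborhoods of the observations and analyze their tests through exponential inequalities.

## 3. Theory of the MOD Test

### 3.1. Notations and Tests

Write $L=\log n$ and $m=\min(n_1,n_2)\ge2$, and let $g_i$ be the sample label of $Z_i$. The kernel $h$ is a nonrandom measurable function. The kernel, the distributions and the sample space may depend on $n$. The letters $C,c$ denote positive constants, $\bar\Phi$ is the standard normal tail, and $\bar\Phi(z_{\alpha/2})=\alpha/2$.

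Put $w_i=\{1/(n_{g_i}-1)+1/(n-n_{g_i})\}^{-1/2}$, $c_{ii}=0$, and for $j\ne i$,

$$c_{ij}=\begin{cases}w_i/(n_{g_i}-1),&g_j=g_i,\\-w_i/(n-n_{g_i}),&g_j\ne g_i.\end{cases}$$

Then $\sum_jc_{ij}=0$, $\sum_jc_{ij}^2=1$ and $|c_{ij}|\le(m-1)^{-1/2}$. Let $\Gamma_{il}=\sum_jc_{ij}c_{lj}$.

For a location $x$, let $D_i(x)=\sum_{j\ne i}c_{ij}h(x,Z_j)$. Let $s_i^2(x)$ be the sample variance, with divisor $n-2$, of $\{h(x,Z_j):j\ne i\}$. The MOD statistic is

$$T=\max_{1\le i\le n}T_i^2,\qquad T_i=D_i(Z_i)/s_i(Z_i),$$

with $0/0=0$. This is the statistic of Pu et al.: their estimators satisfy $\hat\Delta_{i,2}=-\hat\Delta_{i,1}/(n-2)$ identically, so $\hat\Delta_{i,1}-\hat\Delta_{i,2}=s_i^2(Z_i)$.

**Critical values.** Under $H_0$, let $X,Y$ be independent observations. For symmetric $h$, put

$$\Delta_1=\operatorname{Var}h(X,Y),\qquad\Delta_2=\operatorname{Var}E[h(X,Y)\mid X],\qquad\rho=\frac{\Delta_2}{\Delta_1-\Delta_2}\in[0,1].$$

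The matrix $\Sigma=\Sigma(\rho)$ in (1) has off-diagonal entries $\rho\Gamma_{il}+(1-\rho)c_{il}c_{li}$. Let $q_\alpha(\rho)$ be the $(1-\alpha)$-quantile of $\max_iU_i^2$. MODboot uses $S_\alpha=q_\alpha(\hat\rho)$, where $\hat\rho$ comes from the pooled moment estimators $\hat\Delta_1,\hat\Delta_2$ of Pu et al. We clip $\hat\rho$ to $[0,1]$ and ignore Monte Carlo error.

We also consider $S_\alpha^{\rm perm}$, the $(1-\alpha)$-quantile of $T$ under random permutation of the labels. The test $\{T>S_\alpha^{\rm perm}\}$ has level $\alpha$ in finite samples.

**The error term.** For fixed $x$, define

$$\omega_i^2(x)=\operatorname{Var}D_i(x),\qquad\sigma_i^2(x)=Es_i^2(x),\qquad u_{ij}(x)=\frac{h(x,Z_j)-Eh(x,Z_j)}{\omega_i(x)}.$$

For $B\ge1$, let $\tau_i(x)=B^{-2}\sum_{j\ne i}E[u_{ij}(x)^21\{|u_{ij}(x)|>B\}]$, and set

$$\tau(B)=\sum_{i=1}^nE\min\{1,\tau_i(Z_i)\},\qquad\varepsilon_n=\inf_{B\ge1}\Big\{\frac{BL^{3/2}}{\sqrt m}+\tau(B)\Big\}.\tag{2}$$

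We refer to the following conditions. Any statement about $\varepsilon_n$ presupposes (C2).

(C1) $n_1/n$ converges to a limit in $(0,1)$.

(C2) $0<\omega_i(Z_i)<\infty$ almost surely for every $i$.

(C3) $h$ is uniformly bounded, and $\min_iEs_i^2(Z_i)$ is bounded away from zero.

### 3.2. Null Distribution

Under $H_0$, both $\omega_i^2(x)$ and $\sigma_i^2(x)$ equal $\sigma^2(x)=\operatorname{Var}h(x,Y)$. Write $u(x,y)=\{h(x,y)-Eh(x,Y)\}/\sigma(x)$. Let $\mathbb G$ be a centered Gaussian process with covariance

$$r(x,x')=\operatorname{Corr}\{h(x,Y),h(x',Y)\}.$$

Let $Z'=(Z_1',\dots,Z_n')$ be a copy of the pooled sample, independent of the data and of $\mathbb G$.

**Theorem 3.1.** *Under $H_0$ and (C2), there is an absolute constant $C$ such that*

$$\sup_x\Big|P(T\le x)-P\Big(\max_{1\le i\le n}\mathbb G(Z_i')^2\le x\Big)\Big|\le C\varepsilon_n .$$

If $|u|\le B$, the bound is at most $CBL^{3/2}/\sqrt m$. For fixed $B$ it therefore suffices that the smaller sample grow faster than $\log^3n$. In general $\tau(B)\le n^2B^{-q}E|u(X,Y)|^q$ for $q\ge2$. Hence, under (C1), a uniformly bounded moment of any order $q>4$ gives $\varepsilon_n\to0$ at a polynomial rate.

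The rate is optimal in both $n$ and $B$, including the power of the logarithm.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $n$ be even and sufficiently large, $n_1=n_2$, and $3\le B\le\sqrt n/L^{3/2}$. For the kernel $h(x,y)=x^\top y$, there is a finitely supported null distribution with $|u|\le B$ for which the supremum in Theorem 3.1 is at least $cBL^{3/2}/\sqrt n$.*

Theorem 3.1 lets us compute the true size of MODboot. We take the Gaussian kernel whose squared bandwidth is the mean squared distance between observations.

**Theorem 3.3.** *Assume $H_0$ and (C1), and let $h(x,y)=\exp\{-\|x-y\|^2/(4p)\}$ on $\mathbb R^p$, where $p=p_n\ge1$.*

*(i) Let $P_1=N(0,I_p)$ and $L^{3/2}/p\to\vartheta\in[0,\infty]$. Then*

$$P(T>S_\alpha)\to2\bar\Phi\big(z_{\alpha/2}+8\vartheta/9\big),$$

*where the limit is $0$ for $\vartheta=\infty$. If $\vartheta<\infty$, then $\sqrt{3T}-2\sqrt L$ converges in law to $|N(0,1)|-8\vartheta/9$. The convergence (1) holds uniformly in $x$ if and only if $\vartheta=0$.*

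*(ii) Let $p$ be even, $p/L\to\infty$, and $P_1=\frac12N(0,I_p)+\frac12N(0,\operatorname{diag}(2I_{p/2},0))$. Then $P(T>S_\alpha)\to1$.*

High dimension alone therefore does not make MODboot valid, and we recommend $S_\alpha^{\rm perm}$ instead. Since $s_i(Z_i)$ does not depend on the labels, each permutation costs only one matrix-vector product.

### 3.3. Consistency

Define the local and the averaged signal strengths

$$\theta_i(x)=\frac{ED_i(x)}{\sigma_i(x)},\qquad\nu_i=\frac{\{ED_i(Z_i)\}^2}{Es_i^2(Z_i)},$$

the latter when its denominator is finite. Pu et al. define $\nu_i$ with this denominator replaced by its asymptotic form, which changes it by a factor $1+o(1)$ under (C1). Working with bounded kernels and nondegenerate normalizers, they require $\max_i\nu_i>(4+\epsilon)L$.

**Theorem 3.4.** *Assume (C1).*

*(i) Suppose that $\max_i\sqrt{\nu_i}-\sqrt{2L}\to\infty$, as is the case when $\max_i\nu_i>(2+\epsilon)L$. If (C3) holds or $\varepsilon_n\to0$, then $P(T>S_\alpha)\to1$. If $\varepsilon_n\to0$, then also $P(T>S_\alpha^{\rm perm})\to1$.*

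*(ii) If $\varepsilon_n\to0$, both tests are consistent under the weaker condition*

$$\sum_{i=1}^nP\big\{|\theta_i(Z_i)|>\sqrt{2L}+a\big\}\to\infty\quad\text{for every }a>0.\tag{3}$$

*(iii) For each $\epsilon\in(0,2)$, there are alternatives satisfying (C3), $\varepsilon_n\to0$ and $\max_i\nu_i/L\to2-\epsilon$ for which $P(T>S_\alpha)\to0$ and $\limsup P(T>S_\alpha^{\rm perm})\le\alpha$.*

The number $\nu_i$ depends on $i$ only through $g_i$, so it does not measure localized differences. Condition (3) does. For example, take $h(x,y)=1\{x=y\}$ on three points. Let $P_k$ put mass $kn^{-2/3}$ on the first point and split the remaining mass equally. Then $\max_i\nu_i=O(n^{-1/3})$. Yet $\varepsilon_n\to0$ and $|\theta_i|\asymp n^{1/6}$ at the first point, so both tests are consistent.

## 4. The Fused MOD Test

Following Biggs et al. (2023), Pu et al. combine kernels $h_1,\dots,h_H$ through

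$$T_{\rm agg}=\lambda^{-1}\log\Big\{H^{-1}\sum_{a=1}^He^{\lambda T(h_a)}\Big\},$$

and use $\lambda=\sqrt{m(m-1)}$. They give no limit law for this statistic. Let $\mathbb G^{(1)},\dots,\mathbb G^{(H)}$ be centered and jointly Gaussian, with covariances $\operatorname{Corr}\{h_a(x,Y),h_{a'}(x',Y)\}$.

**Theorem 4.1.** *Assume $H_0$, $H\le n$, $\lambda\ge m-1$, and (C2) for each kernel. Define $\varepsilon_n$ by (2), with $\tau(B)$ summed over the kernels. Then, for an absolute constant $C$,*

$$\sup_x\Big|P(T_{\rm agg}\le x)-P\Big(\max_{a,i}\mathbb G^{(a)}(Z_i')^2\le x\Big)\Big|\le C\varepsilon_n .$$

## 5. Extension to the K-sample Problem

The definitions of $T$ and $\varepsilon_n$ apply unchanged to $K$ samples, with $m=\min_kn_k\ge2$. Given $Z'$, let $G=(G_1,\dots,G_n)$ be Gaussian with the same conditional mean and covariance as $(D_i(Z_i')/\sigma_i(Z_i'))_{i\le n}$. The next theorem does not assume the null hypothesis, so it also approximates power.

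**Theorem 5.1.** *For any $K\ge2$ and any $P_1,\dots,P_K$ satisfying (C2),*

$$\sup_{x\le9L}\Big|P(T\le x)-P\big(\max_iG_i^2\le x\big)\Big|\le C\varepsilon_n,$$

*where $C$ is absolute. If $P_1=\dots=P_K$, the bound holds over all $x$, and $G$ is conditionally centered with covariances $\Gamma_{il}\,r(Z_i',Z_l')$.*

## 6. Conclusion

The law of the MOD statistic is governed by the correlations between kernel rows at random locations, and these cannot in general be replaced by their average. Keeping them gives an approximation with the optimal rate.

Two restrictions remain. First, we do not treat bandwidths estimated from the data being tested. Second, $\varepsilon_n\to0$ is a condition on individual rows and does not follow from (C3). Some such condition is necessary for Theorem 3.1. Indeed, let $h(x,y)=1\{x=y\}$, and let $P_1=P_2$ have two atoms of mass $1/4$ and $n^3$ further atoms of equal mass. Then (C3) holds and $T=O_p(1)$, whereas $\max_i\mathbb G(Z_i')^2\to\infty$.

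## References

Aronow, P. M. and Lopatto, P. Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067, 2026.

Biggs, F., Schrab, A., and Gretton, A. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. *NeurIPS*, 2023.

Bolthausen, E. An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete*, 66, 1984.

Bretagnolle, J. and Massart, P. Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.*, 17, 1989.

Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41, 2013.

Chernozhukov, V., Chetverikov, D., and Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162, 2015.

Chernozhukov, V., Chetverikov, D., and Kato, K. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45, 2017.

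Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.*, 50, 2022.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of 12 December 2026.

Chwialkowski, K., Ramdas, A., Sejdinovic, D., and Gretton, A. Fast two-sample testing with analytic representations of probability measures. *NeurIPS*, 2015.

de la Peña, V. H. and Montgomery-Smith, S. J. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 23, 1995.

Deng, H. and Zhang, C.-H. Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. *Ann. Statist.*, 48, 2020.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 13, 2012.

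Lan, W., Feng, L., Li, R., and Tsai, C.-L. Maximum-of-differences test for comparing multivariate K-sample distributions. arXiv:2604.09376, 2026.

Landa, B., Qu, R., Chang, J., and Kluger, Y. Local two-sample testing over graphs and point-clouds by random-walk distributions. arXiv:2011.03418, 2020.

Lopes, M. E. and Masini, R. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

Pu, D., Zhu, T., Yan, Y., and Lan, W. Kernel-based maximum-of-difference test for two-sample comparison. *ICML*, PMLR 306, 2026.

Rohde, A. Optimal calibration for multiple testing against local inhomogeneity in higher dimension. *Probab. Theory Related Fields*, 149, 2011.

Talagrand, M. A new look at independence. *Ann. Probab.*, 24, 1996.

Zhang, K. Spherical cap packing asymptotics and rank-extreme detection. *IEEE Trans. Inform. Theory*, 63, 2017.

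# Appendix

Section A.1 states four known results and proves two lemmas. Section A.2 proves the approximation theorems, and Sections A.3–A.5 prove Theorems 3.2–3.4. The abbreviation w.h.p. means with probability tending to one.

## A. Technical Proofs

### A.1. Some Useful Lemmas

**Lemma A.1** (Chernozhukov et al., 2026, Theorem 1). *Let $W$ be a sum of independent centered vectors in $\mathbb R^d$ whose coordinates are bounded by $\delta$. Suppose that each coordinate of $W$ has variance one. Then $W$ and $N(0,\operatorname{Cov}W)$ assign to every rectangle probabilities that differ by at most $C\delta\log^{3/2}(ed)$.*

This lemma comes from a recent preprint. Using Theorem 2.1 of Chernozhukov et al. (2022) in its place proves Theorems 3.1, 4.1 and 5.1 with $(B^2L^5/m)^{1/4}$ as the first term in (2). That weaker bound is enough for Theorem 3.3.

**Lemma A.2** (Chernozhukov et al., 2017, Lemma A.1; 2015, Theorem 2). *Let $V,V'$ be centered Gaussian vectors in $\mathbb R^d$.*

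*(i) (Nazarov's inequality.) If all $\operatorname{Var}V_i\ge1/4$, then $P\{0<\max_i(V_i-y_i)\le a\}\le Ca\sqrt{\log(ed)}$ for all $y\in\mathbb R^d$ and $a>0$.*

*(ii) If both have unit variances and their covariances differ entrywise by at most $\eta$, then the Kolmogorov distance between their maxima is at most $C\eta^{1/3}\{1\vee\log(d/\eta)\}^{2/3}$.*

**Lemma A.3** (Talagrand, 1996). *Let $\Psi\ge0$ be a convex 1-Lipschitz function of independent variables, each confined to an interval of length $2B$. Then $P\{|\Psi-(E\Psi^2)^{1/2}|>CB(1+y)\}\le e^{-y^2}$ for $y\ge0$.*

Talagrand's inequality is centered at a median. Integrating it shows that the median is within $CB$ of $(E\Psi^2)^{1/2}$.

**Lemma A.4** (Tusnády; see Bretagnolle & Massart, 1989). *A sum $S$ of $N$ independent uniform signs can be coupled with $W\sim N(0,1)$ so that $|S-\sqrt NW|\le2+W^2/4$.*

The next lemma is the main new tool.

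**Lemma A.5** (Decoupling). *Let $Z_1,\dots,Z_n$ be independent, $n\ge3$, and let $Z'$ be an independent copy. For each $i$, let $f_i(x)\in[-\infty,\infty)$ be a measurable function of $x$ and $(Z_j)_{j\ne i}$. Suppose that changing one $Z_j$ never raises $f_i(x)$ by more than $\delta$. For $J\subset[n]$, put $M_J=\max_{i\in J}f_i(Z_i)$ and $M_J'=\max_{i\in J}f_i(Z_i')$. Then*

$$\sup_y|P(M_{[n]}\le y)-P(M_{[n]}'\le y)|\le C(Q+1/n),\qquad Q=\sup_{J,y}P(y<M_J'\le y+\delta L).$$

*Proof.* Put $\kappa=1/1152$ and $\eta=\delta/\kappa$. For $\gamma\in[0,1]$, use independent coins to set $\tilde Z_i=Z_i'$ with probability $\gamma$, and $\tilde Z_i=Z_i$ otherwise. For $s>0$, define

$$x_i=se^{f_i(\tilde Z_i)/\eta},\qquad X_J=\sum_{i\in J}x_i,\qquad F_\gamma(J,s)=Ee^{-X_J},$$

and

$$\mathcal D=\sup_{\gamma,J,s}|F_\gamma(J,s)-F_1(J,s)|,\qquad\mathcal L=\sup_{J,s}\{F_1(J,s)-F_1(J,2s)\}.$$

The first two steps show that $\mathcal D\le\mathcal L$.

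**Step 1.** The derivative $\partial_\gamma F_\gamma(J,s)$ equals $\sum_{j\in J}d_j$, where $d_j$ is the expectation of $e^{-X_J}$ with $\tilde Z_j$ set to $Z_j'$ minus that with $\tilde Z_j$ set to $Z_j$.

Fix $j$ and condition on all variables and coins with other indices. Let $A(z)$ be the value of $e^{-X_{J\setminus j}}$ when $Z_j=z$, and let $b(z)=1-\exp(-se^{f_j(z)/\eta})$. Neither function involves $Z_j$ or $Z_j'$. Since these two variables are exchangeable,

$$\begin{aligned}d_j&=E\big[A(Z_j)\{b(Z_j)-b(Z_j')\}\big]\\&=E\big[\{A(Z_j)-A(Z_j')\}b(Z_j)\big]=-E\big[\{A(Z_j)-A(Z_j')\}b(Z_j')\big].\end{aligned}$$

Changing $Z_j$ multiplies $X_{J\setminus j}$ by a factor in $[e^{-\kappa},e^\kappa]$. Hence $|A(Z_j)-A(Z_j')|\le2\kappa X_{J\setminus j}e^{-X_{J\setminus j}/2}$. Averaging the last two expressions for $d_j$ with weights $1-\gamma$ and $\gamma$ gives

$$|\partial_\gamma F_\gamma(J,s)|\le2\kappa\,E\sum_{j\in J}(1-e^{-x_j})X_{J\setminus j}e^{-X_{J\setminus j}/2}.\tag{4}$$

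**Step 2.** We bound the sum in (4) pointwise. Let $j_0$ index a largest $x_j$ with $j\in J$, and put $R=X_{J\setminus j_0}$. The term $j_0$ is at most $Re^{-R/2}$. For other $j$ we have $X_{J\setminus j}\ge R$. Since $ye^{-y/2}\le2e^{-y/4}$, the term $j$ is at most $2x_je^{-R/4}$. The sum is thus at most $3Re^{-R/4}$.

Let $I$ be an independent uniformly random subset of $J$. With probability at least $1/4$, it omits $j_0$ and satisfies $R/2\le X_I\le R$. On that event,

$$Re^{-R/4}\le2X_Ie^{-X_I/4}\le16\big(e^{-X_I/8}-e^{-X_I/4}\big).$$

The last expression is always nonnegative. Therefore

$$|\partial_\gamma F_\gamma(J,s)|\le384\kappa\,E_I\{F_\gamma(I,s/8)-F_\gamma(I,s/4)\}\le(\mathcal L+2\mathcal D)/3 .$$

Integrating in $\gamma$ gives $\mathcal D\le(\mathcal L+2\mathcal D)/3$, so $\mathcal D\le\mathcal L$.

**Step 3.** Write $s=n^{-2}e^{-y/\eta}$ and $\tilde M_J=\max_{i\in J}f_i(\tilde Z_i)$. Then

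$$1\{\tilde M_J\le y\}-1/n\le e^{-X_J}\le1\{\tilde M_J\le y+3\eta L\}+1/n.\tag{5}$$

Doubling $s$ lowers $y$ by $\eta\log2$, so (5) with $\gamma=1$ gives $\mathcal L\le CQ+2/n$. Using (5) with $\gamma=0$ and $\gamma=1$ gives

$$P(M_{[n]}\le y)\le P(M_{[n]}'\le y+3\eta L)+\mathcal D+2/n,$$

$$P(M_{[n]}\le y)\ge P(M_{[n]}'\le y-3\eta L)-\mathcal D-2/n .$$

Removing either shift costs at most $CQ$. $\square$

For two samples, let $\varsigma_i=1$ on the first sample and $\varsigma_i=-1$ on the second.

**Lemma A.6.** *(i) There is a unit vector $\bar c$ with $\sum_j(\varsigma_ic_{ij}-\bar c_j)^2\le2/m$ for all $i$.*

*(ii) $\Sigma(\rho)$ is a correlation matrix for $\rho\in[0,1]$. It is positive definite if $\rho<1$ and $m\ge3$.*

*(iii) Assume (C1). Uniformly in $\rho$, the law of $\max_i|U_i|$ is within Kolmogorov distance $o(1)$ of that of $\max_i|\sqrt\rho W+\sqrt{1-\rho}\,\xi_i|$, where $W,\xi_i$ are independent standard normals. Moreover, uniformly in $\rho$ and for large $n$,*

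$$\sqrt{q_\alpha(\rho)}=\sqrt{2(1-\rho)L}+\sqrt\rho\,z_{\alpha/2}+o(1),\qquad q_\alpha(\rho)\ge(1-\rho)(2L-2\log L).$$

*Proof.* (i) Take $\bar c_j=\varsigma_j\sqrt{n_1n_2/n}/n_{g_j}$. Then $\sum_j\varsigma_ic_{ij}\bar c_j=\{(1-1/n_{g_i})n/(n-1)\}^{1/2}\ge1-1/m$.

(ii) The matrix is the covariance of the variables $\sum_jc_{ij}(\sqrt\rho\,\xi_j+\sqrt{1-\rho}\,\xi_{\{i,j\}})$, where all $\xi$ are independent standard normals. If $\rho<1$, a null vector $v$ must satisfy $v_i+v_j=0$ for distinct $i,j$ in the same sample. For $m\ge3$ this forces $v=0$.

(iii) By (i), $\varsigma_i\varsigma_l\Sigma_{il}=\rho+O(1/m)$ for $i\ne l$. Apply Lemma A.2(ii) to the two vectors augmented by their negatives. The expansion follows because $\max_i(\pm\xi_i)=\sqrt{2L}+o_p(1)$. For the lower bound, note that a shift can only decrease the normal probability of a symmetric interval, and that $\max_i\xi_i^2>2L-2\log L$ w.h.p. $\square$

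### A.2. Proofs of Theorems 5.1, 3.1 and 4.1

*Proof of Theorem 5.1.* Fix $B\ge1$ and $0\le t\le3\sqrt L$. Put $\delta=B/\sqrt{m-1}$ and $\tau=\tau(B)$. We may assume that $\delta L^{3/2}\le1/2$, since otherwise the bound is trivial. Note that $1/n\le\delta$.

**Step 1: truncation and studentization.** Write $u_{ij}=\bar u_{ij}+\check u_{ij}$, where the two terms are the centered versions of $u_{ij}1\{|u_{ij}|\le B\}$ and $u_{ij}1\{|u_{ij}|>B\}$ at fixed $x$. Call $x$ *good for $i$* if $\tau_i(x)\le1$. For such $x$,

$$\sum_j\big|E[u_{ij}1\{|u_{ij}|>B\}]\big|\le B,\qquad\sum_jE\check u_{ij}^2\le B^2.\tag{6}$$

Let $\bar D_i(x)=ED_i(x)/\omega_i(x)+\sum_jc_{ij}\bar u_{ij}(x)$. For good $x$, the difference $D_i(x)/\omega_i(x)-\bar D_i(x)$ is centered with variance at most $\delta^2$, so $\operatorname{Var}\bar D_i(x)\ge1/4$. Define

$$f_i(x)=|\bar D_i(x)|-t\sigma_i(x)/\omega_i(x)$$

for good $x$, and $f_i(x)=-\infty$ otherwise. These functions satisfy the hypothesis of Lemma A.5 with $2\delta$ in place of $\delta$. We use the notation $M_J,M_J'$ of that lemma.

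Consider the event that every $Z_i$ is good for $i$ and every $|u_{ij}(Z_i)|\le B$. Given $Z_i$, row $i$ violates it with probability at most $\min\{1,\tau_i(Z_i)\}$. The event therefore has probability at least $1-\tau$. On it, (6) gives $\sum_j|\check u_{ij}(Z_i)|\le B$, so $|D_i/\omega_i-\bar D_i|\le\delta$ at $Z_i$.

Let $\Pi$ be the centering projection of $\mathbb R^{n-1}$. For fixed good $x$,

$$\sqrt{n-2}\,s_i(x)/\omega_i(x)=\|\Pi(\mathbf a+\bar{\mathbf u}+\check{\mathbf u})\|,$$

where $\mathbf a$ is nonrandom and $\bar{\mathbf u},\check{\mathbf u}$ collect the entries of row $i$. Deleting $\check{\mathbf u}$ changes the $L^2$ norm of this variable by at most $B$. On the event above, it also changes the value at $x=Z_i$ by at most $B$. Apply Lemma A.3 to $\|\Pi(\mathbf a+\bar{\mathbf u})\|$, conditionally on $Z_i$, with $y=2\sqrt L$. After discarding a further event of probability $n^{-3}$, we have for all $i$

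$$\max_j|u_{ij}(Z_i)|\le B,\qquad|s_i(Z_i)-\sigma_i(Z_i)|\le CB\omega_i(Z_i)\sqrt{L/n}.\tag{7}$$

Put $M^0=\max_i\{|D_i(Z_i)|-ts_i(Z_i)\}/\omega_i(Z_i)$, so that $\{T\le t^2\}=\{M^0\le0\}$. We have shown that

$$P(|M^0-M_{[n]}|>C\delta L)\le\tau+n^{-3}.\tag{8}$$

**Step 2: Gaussian approximation and decoupling.** Given $Z'$, let $(\bar G,G^0)$ be jointly Gaussian with the mean and covariance of the pair of vectors $(\bar D_i(Z_i'))_i$ and $(D_i(Z_i')/\omega_i(Z_i'))_i$. Define $\bar M_J$ like $M_J'$, with $\bar G_i$ in place of $\bar D_i(Z_i')$.

Given $Z'$, the good coordinates of $(\bar D_i(Z_i'))_i$ are a fixed vector plus a sum over $j$ of independent centered vectors with entries bounded by $2\delta$. The event $\{M_J'\le y\}$ is a rectangle in these coordinates. Lemma A.1, after rescaling, and Lemma A.2(i) give

$$|P(M_J'\le y)-P(\bar M_J\le y)|\le C\delta L^{3/2},\qquad P(y<\bar M_J\le y+a)\le Ca\sqrt L,\tag{9}$$

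for all $J$, $y$ and $a>0$. Hence $Q\le C\delta L^{3/2}$ in Lemma A.5, and

$$\sup_y|P(M_{[n]}\le y)-P(\bar M_{[n]}\le y)|\le C\delta L^{3/2}.\tag{10}$$

**Step 3: removal of the truncation.** We may take $G_i=G_i^0\omega_i(Z_i')/\sigma_i(Z_i')$. Then $\{\max_iG_i^2\le t^2\}=\{M^G\le0\}$, where $M^G=\max_i\{|G_i^0|-t\sigma_i(Z_i')/\omega_i(Z_i')\}$.

With probability at least $1-\tau$, all $Z_i'$ are good. In that case each $G_i^0-\bar G_i$ is conditionally centered with variance at most $\delta^2$. Thus

$$P(|M^G-\bar M_{[n]}|>3\delta\sqrt L)\le\tau+2n^{-3}.$$

Together with (8)–(10), this gives $|P(M^0\le0)-P(M^G\le0)|\le C(\delta L^{3/2}+\tau)$. Taking the infimum over $B$ proves the first claim.

Under the null hypothesis, the stated mean and covariance follow from independence of the $Z_j$. Then $P(\max_iG_i^2>9L)\le2n^{-3}$, and monotonicity extends the bound to $x>9L$. $\square$

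*Proof of Theorem 3.1.* Let $\mathbb G_1,\dots,\mathbb G_n$ be independent copies of $\mathbb G$. We may realize $G_i=\sum_jc_{ij}\mathbb G_j(Z_i')$ and $\mathbb G=\sum_j\bar c_j\mathbb G_j$. By Lemma A.6(i), $\varsigma_iG_i-\mathbb G(Z_i')$ has conditional variance at most $2/m$. The two maxima of absolute values therefore differ by at most $C\sqrt{L/m}$, outside an event of probability $1/n$. By Lemma A.2(i), their Kolmogorov distance is at most $CL/\sqrt m\le C\varepsilon_n$. $\square$

*Proof of Theorem 4.1.* In the two preceding proofs, take $f_i$ to be the maximum of the $H$ functions built from the individual kernels. Changing one $Z_j$ still raises it by at most $2\delta$. The rectangles and union bounds now involve at most $n^2$ coordinates, which changes only constants and replaces $n^{-3}$ by $n^{-2}$. This proves the bound for $T^*=\max_aT(h_a)$.

Finally, $0\le\sqrt{T^*}-\sqrt{T_{\rm agg}}\le\sqrt{(\log H)/\lambda}\le\sqrt{L/(m-1)}$, and Lemma A.2(i) applies once more. $\square$

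### A.3. Proof of Theorem 3.2

**Step 1: construction.** Put $b=B/3$, and fix a small absolute constant $a\in(0,1)$. Let

$$d_1=\lfloor n^{a/4}\rfloor,\qquad d_2=\lfloor\sqrt n\rfloor,\qquad\pi=\frac{a^2L}{64n},\qquad\eta=\frac{abL}{\sqrt n}\le L^{-1/2}.$$

Let $\xi_k$, $k\le d_1$, be uniform signs. Let $\zeta_l\in\{0,\pm1\}$, $l\le d_2$, be symmetric with $P(\zeta_l\ne0)=\pi$. All these variables are independent. Define a vector $v$, indexed by $s=(k,l,\pm)$, by $v_s=\xi_k\pm b\zeta_l$.

With probability $1/2$, an observation is a *probe* $(\iota\mathbf e_s,0)$, where $\mathbf e_s$ is a uniformly chosen basis vector. Otherwise it is a *carrier* $(v/\iota,\xi_1/\iota^2)$.

Let $\iota\downarrow0$ with $n$ fixed. The kernel row of probe $s$ tends to $v_s1\{\text{carrier}\}$. The row of a carrier, multiplied by $\iota^4$, tends to $\pm\xi_11\{\text{carrier}\}$. In the limit, $|u|\le\sqrt2(1+b)<B$. There are finitely many configurations, and the thresholds in Steps 2 and 3 are strictly separated. It therefore suffices to work in the limit and then choose $\iota$ small.

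**Step 2: the Gaussian side.** Let $W_k,W_l'$ be independent standard normals. Let $t$ be the median of $W^*=\max_{k\le d_1}|W_k|$, so that $t^2\sim aL/2$. The process $\mathbb G$ takes the values $(W_k\pm b\sqrt\pi W_l')/\sqrt{1+b^2\pi}$ and $\pm W_1$.

Outside an event of probability $2/n$, we have $\max_l|W_l'|\le2\sqrt L$, and hence $\max_i|\mathbb G(Z_i')|\le W^*+\eta/4$. On $[t,t+L^{-1/2}]$, the density of $W^*$ is at least $cd_1e^{-t^2/2}\ge ctd_1\bar\Phi(t)\ge c\sqrt L$. Thus

$$P\big(\max_i|\mathbb G(Z_i')|\ge t+\eta/2\big)\le1/2-c\eta\sqrt L+2/n.\tag{11}$$

**Step 3: the statistic.** Let $N$ be the number of carriers. Sums over $j$ in this step run over carriers. With probability $1-O(1/n)$, we have $N\ge n/4$, every $s$ occurs as a probe, and $\max_l\sum_j|\zeta_{lj}|\le CL$. Since $c_{ij}=\varsigma_i\varsigma_jn^{-1/2}+O(n^{-3/2})$ for $j\ne i$, a probe $i$ with index $s$ then satisfies

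$$\sqrt n|D_i(Z_i)|\ge\Big|\sum_j\varsigma_jv_{sj}\Big|-C,\qquad s_i^2(Z_i)\le\frac{N+Cb^2L}{n-2}.$$

Maximizing over $s$ gives

$$\sqrt T\ge\frac{1-Cb^2L/n}{\sqrt N}\Big(\max_k\Big|\sum_j\varsigma_j\xi_{kj}\Big|+b\max_l\Big|\sum_j\varsigma_j\zeta_{lj}\Big|-C\Big).$$

Condition on the set of carriers, with $N\ge n/4$, and put $k_0=\lceil aL\rceil$. For each $l$,

$$P\Big(\sum_j\varsigma_j\zeta_{lj}\ge aL\Big)\ge\binom N{k_0}\Big(\frac\pi2\Big)^{k_0}(1-\pi)^N\ge\Big(\frac a{1024}\Big)^{2aL}e^{-a^2L/32}\ge n^{-1/4},$$

provided $a$ is small. By independence over $l$, the second maximum is at least $aL$ with probability $1-O(1/n)$.

Couple the sums in the first maximum with the $W_k$ by Lemma A.4. On $\{t\le W^*\le2\sqrt L\}$, that maximum is at least $\sqrt Nt-2-t^2/4$. For large $n$ we have $C+2+t^2/4\le aL/6$, and also $tb^2L/n=o(\eta)$. Hence

$$P(\sqrt T\ge t+3\eta/4)\ge1/2-C/n .$$

Comparing this with (11) gives a Kolmogorov distance of at least $c\eta\sqrt L-C/n\ge c'BL^{3/2}/\sqrt n$. $\square$

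### A.4. Proof of Theorem 3.3

Put $V=\operatorname{Cov}Y$ and $v=\operatorname{Var}\|Y\|^2$. In both cases $Y$ is symmetric and $E\|Y\|^2=p$. In case (i), $V=I_p$ and $v=2p$. In case (ii), $V=\operatorname{diag}(\frac32I_{p/2},\frac12I_{p/2})$ and $v=3p$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Step 1: the critical value.** We have $h(X,Y)=e^{-1/2}e^\ell$, where

$$\ell=\{2X^\top Y-(\|X\|^2-p)-(\|Y\|^2-p)\}/(4p)\le1/2$$

and $\|\ell\|_q\le C_q/\sqrt p$. Since $|e^\ell-1-\ell|\le\ell^2$,

$$\rho=\frac v{v+4\operatorname{tr}V^2}+O(p^{-1/2}).$$

The leading term is $1/3$ in case (i) and $3/8$ in case (ii). In case (i) we also have $\Delta_1>2\Delta_2$ for each fixed $p$, because $h$ is not of the form $a(x)+a(y)$. Thus, in both cases, $1-\rho$ and $p(\Delta_1-\Delta_2)$ are bounded away from zero.

The kernel $\sqrt p(h-Eh)$ has bounded fourth moment. The variance bound for U-statistics then gives $\hat\rho=\rho+O_p(n^{-1/2})$. By Lemma A.6,

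$$\sqrt{S_\alpha}=\sqrt{2(1-\rho)L}+\sqrt\rho\,z_{\alpha/2}+o_p(1).\tag{12}$$

By passing to subsequences, we may assume that either $p\ge cL$ or $p=o(L)$.

**Step 2: linearization when $p\ge cL$.** Choose $C_0$ with $nP(\|Y\|^2>C_0p)\to0$. For $\|x\|^2\le C_0p$, the variable $h(x,Y)$ is a positive multiple of $e^{\ell_x}$, where

$$\ell_x=\{2x^\top Y-(\|Y\|^2-p)\}/(4p)\le(C_0+1)/4 .$$

Here $E\ell_x=0$, $\|\ell_x\|_2^2=(v+4x^\top Vx)/(16p^2)\asymp1/p$, and $\|\ell_x\|_{12}\le C/\sqrt p$. It follows that

$$\big\|u(x,Y)-\ell_x/\|\ell_x\|_2\big\|_6\le C/\sqrt p .$$

In particular $\tau(B)\le o(1)+Cn^2B^{-6}$, so the choice $B=n^{2/5}$ shows that $\varepsilon_n\to0$.

Realize $\mathbb G(x)$ as an isonormal Gaussian process on $L^2(P_1)$ evaluated at $u(x,\cdot)$. Then, uniformly in $i$,

$$\mathbb G(Z_i')=\frac{\sqrt v\,W+2Z_i'^\top V^{1/2}\zeta}{(v+4Z_i'^\top VZ_i')^{1/2}}+O_p(\sqrt{L/p}),\tag{13}$$

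where $W\sim N(0,1)$, $\zeta\sim N(0,I_p)$ and $Z'$ are independent.

**Step 3: case (ii).** W.h.p. at least $n/3$ of the $Z_i'$ come from the second component. For these points, the squared denominator in (13) is $(9+o_p(1))p$ uniformly. Given $\zeta$, the terms $2Z_i'^\top V^{1/2}\zeta$ are independent centered normals with variance $(6+o_p(1))p$. Hence Theorem 3.1 gives $T\ge(4/3-o_p(1))L$. By (12), $S_\alpha=(5/4+o_p(1))L$, which proves (ii).

**Step 4: case (i) with $p\ge cL$.** Put

$$\beta_i=\Big(\frac{3p/2}{p/2+\|Z_i'\|^2}\Big)^{1/2}\le\sqrt3,\qquad R_i=\beta_iZ_i'^\top\zeta/\|\zeta\|.$$

The $R_i$ are i.i.d. and symmetric. Since $\|\zeta\|/\sqrt p=1+O_p(p^{-1/2})$, (13) becomes

$$\sqrt3\,\mathbb G(Z_i')=\beta_iW+\sqrt2R_i+O_p(\sqrt{L/p}).\tag{14}$$

For $y>0$ put $z=2y/(3p)$. If $z\ge1$, then $P(R_1^2>y)=0$. Otherwise, with $k=z/(1-z)$,

$$P(R_1^2>y)=P\{\xi^2>k(p/2+\chi^2_{p-1})\},$$

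where $\xi$ is standard normal and independent of $\chi^2_{p-1}$. We use $c(1+s)^{-1/2}e^{-s/2}\le P(\xi^2>s)\le e^{-s/2}$ and, for the lower bound, Jensen's inequality under the exponentially tilted law of $\chi^2_{p-1}$. This gives

$$\frac{c\,e^{-I(y)}}{\sqrt{1+kp}}\le P(R_1^2>y)\le e^{-I(y)},\qquad I(y)=\frac{pz}{4(1-z)}+\frac{p-1}2\log\frac1{1-z}.$$

Take $\sqrt y=\sqrt{2L}-a$ with $a\in\mathbb R$ fixed.

If $\vartheta<\infty$, then $z\to0$ and $I(y)=y/2+(2/9+o(1))y^2/p+o(1)$. Hence

$$\log\{nP(R_1^2>y)\}=(\sqrt2a-8\vartheta/9+o(1))\sqrt L .$$

It follows that $\sqrt2\max_i(\pm R_i)=2\sqrt L-8\vartheta/9+o_p(1)$ for both signs. Also $\max_i|\beta_i-1|=o_p(1)$. Now (14) and Theorem 3.1 give the stated limit law. By (12), $\sqrt{3S_\alpha}=2\sqrt L+z_{\alpha/2}+o_p(1)$, which gives the limiting size.

If $\vartheta=\infty$, the bound $I(y)\ge y/2+y^2/(9p)-1/2$ gives $nP(R_1^2>y)\to0$ for every $a$. Thus $\sqrt{3T}-2\sqrt L\to-\infty$ in probability, while $\sqrt{3S_\alpha}=2\sqrt L+O_p(1)$. The size tends to zero.

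**Step 5: case (i) with $p=o(L)$.** Put $b=1/(2p)$, $\mu(x)=Eh(x,Y)$ and $\phi_x=h(x,Y)/\mu(x)$. Gaussian integration gives $\mu(x)\ge e^{-1/4}e^{-\|x\|^2/(4p+2)}$ and $E\phi_x\phi_{x'}=e^{A(x,x')}$, where

$$A(x,x')=\frac p2\log\frac{(1+b)^2}{1+2b}+\frac{b^2x^\top x'}{1+2b}-\frac{b^3(\|x\|^2+\|x'\|^2)}{2(1+b)(1+2b)}.$$

Thus $A(x,x)\ge c/p$ and $\sigma^2(x)\ge c\mu(x)^2/p$.

Since $h(x,\cdot)$ is $\sqrt b$-Lipschitz, Gaussian concentration gives $E|u(x,Y)|^{9/2}\le C\mu(x)^{-9/2}$. For $p\ge2$ this yields

$$E|u(X,Y)|^{9/2}\le C\{1-9/(4p+2)\}^{-p/2}\le C'.$$

For $p=1$, use instead $E|u(x,Y)|^{9/2}\le\sigma(x)^{-5/2}\le Ce^{5x^2/12}$, which is integrable under $N(0,1)$. Hence $\varepsilon_n\to0$.

Differentiating $e^A$ shows that $\|\partial_e\phi_x\|_2^2\le(b^2+b^4\|x\|^2)e^{A(x,x)}$ for each unit direction $e$. As $u(x,Y)=(\phi_x-1)/\|\phi_x-1\|_2$,

$$\|\partial_eu(x,Y)\|_2^2\le\frac{\|\partial_e\phi_x\|_2^2}{e^{A(x,x)}-1}\le\frac Cp\Big(1+\frac{\|x\|^2}{p^2}\Big).$$

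W.h.p. all $Z_i'$ lie in the ball of radius $2\sqrt L$. By the last display, for fixed $\epsilon\in(0,1)$ the image of this ball under $x\mapsto u(x,\cdot)$ has an $\epsilon$-net of size at most $\{CL/(p\epsilon)\}^p=e^{o(L)}$. A union bound over the net and over the $n$ residuals gives $\max_i|\mathbb G(Z_i')|\le3\epsilon\sqrt L$ w.h.p. Thus $T=o_p(L)$, and the size tends to zero by (12).

Finally, if $\vartheta=0$, Lemma A.6 shows that $\sqrt3\max_i|U_i|-2\sqrt L$ has the same continuous limit as $\sqrt{3T}-2\sqrt L$. So (1) holds uniformly. If $\vartheta>0$, the size calculations apply equally at $x=q_\alpha(\rho)$ and show that it does not. $\square$

### A.5. Proof of Theorem 3.4

Since $2n\bar\Phi(\sqrt{2L})\to0$, we have $S_\alpha\le2L$ for large $n$. The Cauchy–Schwarz inequality gives $|D_i|\le\sqrt n\,s_i$, so $|\theta_i|\le\sqrt n$. Also $\sigma_i^2(x)\ge(n-1)^{-1}\sum_{j\ne i}\operatorname{Var}h(x,Z_j)$, so (C1) implies $\omega_i\le C\sigma_i$.

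**Step 1: part (i) under (C3).** Let $i$ maximize $\nu_i$. Put $t=\sqrt{2L}$, $\bar\sigma^2=Es_i^2(Z_i)$ and $a_n=(\sqrt{\nu_i}-t)\bar\sigma\to\infty$. The function $\psi(x)=|ED_i(x)|-t\sigma_i(x)$ satisfies $\psi\le C\sqrt n$ and $E\psi(Z_i)\ge a_n$. Hence the set $A=\{\psi>a_n/2\}$ has probability $\pi\ge ca_n/\sqrt n$ under $P_{g_i}$.

Uniformly in $x$, we have $\operatorname{Var}D_i(x)\le C$ and, by Lemma A.3, $s_i(x)-\sigma_i(x)=O_p(n^{-1/2})$. Thus

$$\beta_n:=\sup_{x\in A}P\{|D_i(x)|\le ts_i(x)\}\to0 .$$

Fix $k>0$ and consider $\lceil k/\pi\rceil=o(n)$ indices from sample $g_i$. If $T\le t^2$, then either none of these observations lies in $A$, or one of them lies in $A$ and has $|T_j|\le t$. Therefore $P(T\le t^2)\le e^{-k}+(k+1)\beta_n$. Let $n\to\infty$ and then $k\to\infty$.

**Step 2: the permutation quantile.** Suppose that $\varepsilon_n\to0$, and choose $B$ with $BL^{3/2}/\sqrt m+\tau(B)\to0$. Work on the event (7), and let $a_{ij}$ be the centered entries of kernel row $i$ divided by $s_i(Z_i)$.

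The bound $|\theta_i|\le\sqrt n$ shows that the two population means of $h(x,\cdot)$ differ by at most $C\sigma_i(x)$. By (7), $s_i(Z_i)\ge\sigma_i(Z_i)/2$. Hence

$$|a_{ij}|\le CB,\qquad\sum_{j\ne i}a_{ij}=0,\qquad\sum_{j\ne i}a_{ij}^2=n-2 .$$

Condition on the data and on the permuted label $k$ of observation $i$, and put $\gamma=(n_k-1)/(n-1)$. The permuted $T_i$ equals $\sum_{j\ne i}b_j\chi_j$, where $b_j=a_{ij}/\sqrt{(n-1)\gamma(1-\gamma)}$. Here the $\chi_j$ are independent Bernoulli$(\gamma)$ variables conditioned on $\sum_j\chi_j=n_k-1$.

For $|\lambda|\le2\sqrt L$ we have $\max_j|\lambda b_j|=o(1/L)$. Without the conditioning, the moment generating function is therefore at most $\exp\{\lambda^2(1+o(1/L))/2\}\le Ce^{\lambda^2/2}$. Conditioning multiplies it by the ratio of the probabilities of $\{\sum_j\chi_j=n_k-1\}$ under the tilted and the original product laws. The first is at most $C/\sqrt n$ by the Berry–Esseen theorem. The second is at least $c/\sqrt n$ by Stirling's formula.

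With $t=\sqrt{2L}+1$, the permutation probability of $\{T>t^2\}$ is thus at most $Cne^{-t^2/2}\to0$. Hence $S_\alpha^{\rm perm}\le t^2$ w.h.p.

**Step 3: part (ii), and part (i) when $\varepsilon_n\to0$.** Fix $a>1$. Under (3), w.h.p. some $i$ has $|\theta_i(Z_i')|>\sqrt{2L}+a$. Given $Z'$, that $G_i$ has mean $\theta_i(Z_i')$ and variance at most $C$. Theorem 5.1 and Chebyshev's inequality give

$$\limsup P\{T\le(\sqrt{2L}+1)^2\}\le C/(a-1)^2 .$$

Letting $a\to\infty$ proves (ii).

To deduce (i), let $i$ and $\bar\sigma$ be as in Step 1, and put $\pi=P\{|\theta_i(Z_i)|>\sqrt{2L}+a\}$. By the Cauchy–Schwarz inequality,

$$\sqrt{\nu_i}\,\bar\sigma\le E\{|\theta_i(Z_i)|\sigma_i(Z_i)\}\le(\sqrt{2L}+a)\bar\sigma+\sqrt{n\pi}\,\bar\sigma .$$

Thus $n\pi\to\infty$. Since $\pi$ is the same for all indices in sample $g_i$, (3) follows.

**Step 4: part (iii).** Let $n_1=n_2$, $d=\lfloor n/L^7\rfloor$ and $\kappa^2=(2-\epsilon)L/n$. Take $h(x,y)=x^\top y$ on the following bounded support in $\mathbb R^{2+d}$.

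- With probability $1/L$, an observation is *rare* and equals $(0,0,\mathbf e_s)$, with $s$ uniform on $[d]$.
- Otherwise it is *common* and equals $(\xi,1+\kappa,0)$ in the first sample or $(\xi,1-\kappa,0)$ in the second, with $\xi$ a uniform sign.

For rare $x$, the variable $h(x,Z_j)$ is Bernoulli$(1/(dL))$ in both samples, so $ED_i(x)=0$. For common $x$, we have $\omega_i(x),\sigma_i(x)\to1$ and $\varsigma_iED_i(x)\sim\kappa\sqrt n$. Hence (C3) holds and $\nu_i\sim(2-\epsilon)L$. The choice $B=\sqrt{dL}$ gives $\tau(B)=0$ and $\varepsilon_n\to0$.

Let $T^c$ and $T^r$ be the maxima of $T_i^2$ over common and rare observations. There are only four common points. At these points, $D_i(x)$ and $s_i(x)$ vary by $O_p(n^{-1/2})$ as $i$ ranges over one sample. So $T^c=(2-\epsilon+o_p(1))L$.

Now consider $G$. Coordinates with the same label and the same location differ by $O_p(\sqrt{L/n})$ uniformly. The common coordinates thus have squared maximum $(2-\epsilon+o_p(1))L$. The rare coordinates reduce to at most $2d$ standard normals, so their squared maximum is at most $2L-10\log L$ w.h.p.

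W.h.p. every $s$ occurs in the first sample of $Z'$. Choosing one index for each $s$ gives $d$ standard normals with nonpositive correlations. By Slepian's inequality, their squared maximum is at least $(2-o_p(1))L$. Theorem 5.1 now shows that, w.h.p.,

$$(2-\epsilon/2)L<T\le2L-10\log L,\qquad\text{and hence}\qquad T=T^r .$$

For MODboot, $\hat\Delta_1\to1$ in probability, and $\hat\Delta_2$ is the empirical variance of the row means up to $O(1/n)$. The common row means equal $1-1/L+O_p(\kappa)$. The rare row means are bounded and form a fraction $O_p(1/L)$ of all rows. Thus $\hat\rho=O_p(1/L)$, and Lemma A.6 gives $S_\alpha\ge2L-2\log L-O_p(1)$. Therefore $P(T>S_\alpha)\to0$.

Finally, $T^r$ depends only on the last $d$ coordinates of the observations, which are i.i.d. across both samples. The permutation test based on $T^r$ thus rejects with probability at most $\alpha$. Since $T\ge T^r$ under every labeling, $S_\alpha^{\rm perm}$ is at least the critical value of that test. Hence

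$$P(T>S_\alpha^{\rm perm})\le\alpha+P(T\ne T^r)=\alpha+o(1).\qquad\square$$
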